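# Globally Convergent Deterministic Policy Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic policy gradient algorithms replace the maximisation of the action-value function by a gradient step. As a result they can stop at a poor policy, even when the control problem is convex. We show that this failure is removed by adding a second component to the gradient. A deterministic policy is a set of state-action pairs, and the usual gradient moves only the actions. We derive the *transport* policy gradient, which also moves the states. It exists for every measurable policy, with a smoothness constant that does not depend on the policy. For stable convex control problems with smooth additive noise, following this gradient from any initial policy comes within $\varepsilon$ of the optimum over *all* policies in $\tilde O(1/\varepsilon)$ steps. The bound is polynomial in the state dimension and the horizon, and it needs no exploration or distribution mismatch coefficient. An implicit, off-policy version allows arbitrary noise, or none, and converges linearly for strongly concave rewards.

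## 1. Introduction

Deterministic policy gradient algorithms (Silver et al., 2014) are a standard tool for control with continuous actions. They rest on one substitution. Policy iteration would maximise $Q^\mu(s,a)$ over actions at every state, and the actor instead takes a small step along $\nabla_aQ^\mu$. The question is whether a local step can do the work of the maximisation.

It can when the policy class is matched to the problem, as for linear policies in the linear quadratic regulator (Fazel et al., 2018). For general policies there are two obstacles. First, $Q^\mu$ inherits the irregularity of $\mu$, so it can have poor local maxima even when the dynamics are linear and the reward is concave. Second, general guarantees involve the ratio between the state distributions of the optimal policy and of the learner (Kakade and Langford, 2002; Agarwal et al., 2021). In continuous spaces this ratio can be exponentially large or infinite.

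We remove both obstacles for convex control by changing what counts as a local step. We treat the policy as its graph $\{(s,\mu(s))\}$ and let each point move in both coordinates. The resulting gradient has a simple form in terms of $Q^\mu$, $V^\mu$ and the state distribution. It contains no derivative of the policy.

The central fact is that a bounded first-order change to the *trajectory*, however it depends on the history, can be reproduced by such a deformation of the *policy*. Moreover, the displacement of states can be chosen smooth, with bounds independent of the policy. This holds for nonlinear dynamics. In convex problems it shows that the on-policy gradient bounds the distance from the optimal performance. It also gives one finite list of deformations that detects every substantially suboptimal policy in every such problem.

We use these results to derive two actor-critic algorithms, and prove that each converges to the global optimum from any initial policy.

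## 2. Background

### 2.1. Preliminaries

Until Section 4.2, the state space is $\mathbb R^d$ and the action space $\mathcal A\subset\mathbb R^m$ is compact and convex. The dynamics are

$$s_t=x_t+\xi_t,\qquad x_{t+1}=F(s_t,a_t),\qquad t\ge0 .$$

The point $x_0$ is fixed, and the noise variables $\xi_t$ are independent with density $\varphi=e^{-W}$. We call $x_t$ the *afterstate*. A *policy* is any Borel map $\mu:\mathbb R^d\to\mathcal A$, and its performance is $J(\mu)=\mathbb E\sum_t\gamma^tr(s_t,a_t)$. The horizon is $H=1/(1-\gamma)$. We write $V^\mu$ and $Q^\mu$ for the value functions, and $J^*$ for the optimal performance over all controls, including those that depend on the history.

**Conditions A.** There is a number $K\ge2$ for which the following hold. Derivatives are measured in operator norm.

1. $F$ and $r$ are $C^2$. The quantities $\|DF\|$, $\|D^2F\|$, $\|D^2r\|$, $|r(0,a)|$, $|\nabla r(0,a)|$, $|x_0|$, $\operatorname{diam}\mathcal A$ and $H$ are at most $K$.
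2. With $\alpha=1-1/K$, every start state, action sequence and noise sequence satisfy
$$|s_t|\le K\Big(1+\alpha^t|s_0|+\sum_{j=1}^t\alpha^{t-j}|\xi_j|\Big).$$
3. $W$ is $C^2$, with $\|D^2W\|\le K$, $|\nabla W(0)|\le K$, $W(0)\le Kd$ and $W(\xi)\ge|\xi|^2/K-Kd$.

Gaussian noise $\mathcal N(0,\sigma^2I)$ satisfies A.3 with $K$ polynomial in $\sigma$ and $1/\sigma$. Throughout, $C$ denotes a number that depends only on $K$ and $d$ and is **at most a fixed power of $Kd$**. It may change between occurrences, and it has no explicit dependence on the action dimension. The accuracy $\varepsilon$ lies in $(0,1/2]$.

The discounted state density is $\rho^\mu(s)=\sum_t\gamma^t\,\mathbb E\varphi(s-x_t)$. Let $\tau$ be an independent random time with $\mathbb P[\tau=t]=(1-\gamma)\gamma^t$. Inside an expectation, a variable without a time index is evaluated at time $\tau$ under the current policy. Thus $H\,\mathbb E[f(s)]=\int\rho^\mu f$. Also $s=x+\xi$, where $\xi$ is independent of $x$.

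### 2.2. Deterministic Policy Gradient

Write $g(s)=\nabla_aQ^\mu(s,a)|_{a=\mu(s)}$. Under regularity conditions, Silver et al. (2014) proved that a parameterised policy has gradient

$$\nabla_\theta J(\mu_\theta)=\int\rho^\mu(s)\,\nabla_\theta\mu_\theta(s)\,g(s)\,\mathrm ds .\tag{1}$$

However expressive the policy class may be, this formula uses only $g$. It offers no improvement once each action $\mu(s)$ is a local maximiser of $Q^\mu(s,\cdot)$.

### 2.3. Convex Control Problems

We call a problem *convex* when it also satisfies the following.

**Conditions B.**

1. For every start state and almost every noise sequence, the return $\sum_t\gamma^tr(s_t,a_t)$ is concave in the action sequence.
2. Along every trajectory, the linearised dynamics
$$\delta s_0=0,\qquad\delta s_{t+1}=DF(s_t,a_t)(\delta s_t,\delta a_t)\tag{2}$$
satisfy $|\delta s_t|\le K$ whenever all $|\delta a_t|\le\operatorname{diam}\mathcal A$.

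The main example is a stable linear system $F(s,a)=As+Ba$ with any smooth concave reward of bounded Hessian. It includes the input-constrained quadratic regulator, whose optimal policy is generally nonlinear. Nonlinear examples arise when $r$ and each coordinate of $F$ are concave and non-decreasing in the state, and $F$ is a uniform contraction in the state.

These conditions do not make $J$ concave in $\mu$, or $Q^\mu$ concave in $a$.

## 3. Gradients of Deformed Policies

We begin with an informal explanation of the missing component. We then state the gradient theorem, relate it to variations of the trajectory, and deduce global optimality. The proofs for this section are in the appendices.

### 3.1. State Gradients

The advantage $Q^\mu(s,a)-V^\mu(s)$ vanishes on the graph of $\mu$. Its gradient there has an action component $g$ and a state component $\nabla_sQ^\mu-\nabla V^\mu$. For a differentiable policy the state component equals $-(D\mu)^\top g$, so it appears to carry no new information. But where the policy is steep it can be large while $g$ is small, and at a jump it is not determined by $g$.

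To see why this matters, run $\mu$ and an optimal policy on the same noise, and move each action a fraction $\lambda$ of the way towards its optimal counterpart. In a convex problem this gains at least $\lambda(J^*-J(\mu))$. Each state-action pair moves by only $O(\lambda)$, so the new trajectory stays close to the graph of $\mu$. However, the new action may be far from the action that $\mu$ takes in the new state. To capture this improvement, the graph must be allowed to move sideways.

### 3.2. Transport Policy Gradient Theorem

A *deformation of size* $\Lambda\ge1$ is a pair $(u,v)$, where $u:\mathbb R^d\to\mathcal A$ is measurable and $v:\mathbb R^d\to\mathbb R^d$ is $C^1$ with $|v|\le\Lambda$ and $\|Dv\|\le\Lambda$. For $0\le\lambda\le1/(2\Lambda)$, the map $s\mapsto s+\lambda v(s)$ is a diffeomorphism. We may therefore define a new policy $\mu_\lambda$ by

$$\mu_\lambda\big(s+\lambda v(s)\big)=(1-\lambda)\mu(s)+\lambda u(s).\tag{3}$$

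From now on we omit the superscript $\mu$, and evaluate partial derivatives of $Q$ at $(s,\mu(s))$.

**Theorem 1 (Transport Policy Gradient Theorem).** *Assume conditions A. For every policy $\mu$, every deformation of size $\Lambda$, and $0\le\lambda\le1/(2\Lambda)$,*

$$\big|J(\mu_\lambda)-J(\mu)-\lambda\,G_\mu(u,v)\big|\le C\Lambda^2\lambda^2,\tag{4}$$

*where*

$$G_\mu(u,v)=\int\Big[\rho\,g\cdot(u-\mu)+\rho\,\nabla_sQ\cdot v+V\operatorname{div}(\rho v)\Big]\mathrm ds.\tag{5}$$

Taking $v=0$ recovers Equation 1 for the family $(1-\lambda)\mu+\lambda u$. The constant in Equation 4 is the same for all measurable policies. An algorithm can therefore keep a fixed step-size, however irregular its iterates become.

### 3.3. Variations of the Trajectory

The state component of the gradient need not be a function, but its average over one step of noise is. Define

$$h(x)=\int\Big[\nabla_sQ(s,\mu(s))-V(s)\nabla W(s-x)\Big]\varphi(s-x)\,\mathrm ds .$$

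The *slope* of a policy combines the two components:

$$\mathcal G(\mu)=H\,\mathbb E\Big[\max_{a\in\mathcal A}g(s)\cdot(a-\mu(s))+K|h(x)|\Big].\tag{6}$$

This expectation involves only the state distribution of $\mu$ itself.

The next lemma converts a displacement chosen before the current noise is drawn into a smooth function of the state.

**Lemma 1.** *Assume conditions A. There are numbers $1\le R,\Lambda_\varepsilon\le C\sqrt{\log(1/\varepsilon)}$ and a smooth cut-off $\chi$ supported in $\{|s|\le R+1\}$, depending only on $K,d,\varepsilon$, with the following property. For any policy, let $Y$ be a random vector such that $|Y|\le K$ and $(x,Y)$ is independent of $\xi$. Then*

$$v(s)=\chi(s)\,\mathbb E[Y\mid s]$$

*satisfies $|v|,\|Dv\|\le\Lambda_\varepsilon$ and $\|D^2v\|\le\Lambda_\varepsilon^2$. For every measurable $u:\mathbb R^d\to\mathcal A$,*

$$\Big|G_\mu(u,v)-H\,\mathbb E\big[g(s)\cdot(u(s)-\mu(s))+h(x)\cdot Y\big]\Big|\le\varepsilon.\tag{7}$$

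A *variation* of the trajectory of $\mu$ is a solution of Equation 2 in which $\delta a_t$ is a function of $\xi_0,\dots,\xi_t$, with $a_t+\delta a_t\in\mathcal A$ and $|\delta s_t|\le K$. Its *gain* is the first-order change in expected return,

$$\Gamma=\mathbb E\sum_t\gamma^t\,\nabla r(s_t,a_t)\cdot(\delta s_t,\delta a_t).$$

Variations are the directions available to a trajectory optimiser that knows the model and remembers the whole history.

**Theorem 2.** *Assume conditions A. For every policy and every variation,*

$$\Gamma=H\,\mathbb E\big[g(s)\cdot\delta a+h(x)\cdot\delta s\big]\le\mathcal G(\mu).\tag{8}$$

*Furthermore, the deformation $u(s)=\mathbb E[a+\delta a\mid s]$, $v(s)=\chi(s)\,\mathbb E[\delta s\mid s]$ has size $\Lambda_\varepsilon$ and satisfies $|G_\mu(u,v)-\Gamma|\le\varepsilon$.*

No convexity is assumed here. If a policy cannot be improved to first order by any deformation, then its trajectory cannot be improved by any variation.

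### 3.4. Global Optimality

**Theorem 3.** *Assume conditions A and B. Every policy satisfies*

$$J^*-J(\mu)\le\mathcal G(\mu).\tag{9}$$

*Moreover, there is a finite set $\mathcal F$ of deformations of size $C\sqrt{\log(1/\varepsilon)}$, depending only on $\mathcal A,d,K$ and $\varepsilon$, such that for every such problem and every policy,*

$$J^*-J(\mu)\le\max_{(u,v)\in\mathcal F}G_\mu(u,v)+\varepsilon.\tag{10}$$

The set $\mathcal F$ does not depend on the dynamics, the reward or the policy. Finitely many directional derivatives therefore certify the near-optimality of an arbitrary controller, whatever its architecture. Analyses with function approximation usually assume that a fixed class contains an improving direction for every policy encountered. Here that property is a conclusion.

## 4. Transport Actor-Critic Algorithms

We first give an on-policy algorithm that takes explicit gradient steps. We then give an off-policy algorithm with an implicit step, which needs no smoothness of the reward or the noise.

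### 4.1. On-Policy Transport Actor-Critic

At iteration $k$, the critic supplies measurable estimates $\hat g$ and $\hat h$ of the two gradient components of $\mu_k$. The actor then sets

$$u_k(s)\in\arg\max_{a\in\mathcal A}\ \hat g(s)\cdot a,\tag{11}$$

$$v_k(s)=K\chi(s)\,\mathbb E\big[\hat h(x)/|\hat h(x)|\ \big|\ s\big],\tag{12}$$

$$\mu_{k+1}\big(s+\lambda v_k(s)\big)=(1-\lambda)\mu_k(s)+\lambda u_k(s).\tag{13}$$

We take $0/0=0$ and choose $u_k$ measurably. Equation 11 maximises a linear function, and Equation 12 is a regression on the current policy's own transitions. The action-value function is never maximised. Each step adds one invertible residual layer at the input of the policy and one skip connection to its output.

**Theorem 4 (Global Convergence).** *Assume conditions A. Suppose that at each iteration, under the current policy,*

$$\mathbb E\big[|\hat g(s)-g(s)|+|\hat h(x)-h(x)|\big]\le\varepsilon_c .$$

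*There is a step-size $\lambda=\varepsilon/(C\log(1/\varepsilon))$ such that the following hold for every initial policy.*

1. *Under conditions B, for all $k\ge C\varepsilon^{-1}\log^2(1/\varepsilon)$,*
$$J^*-J(\mu_k)\le3\varepsilon+2K^2\varepsilon_c .$$
2. *Without conditions B, some $k\le C\varepsilon^{-2}\log(1/\varepsilon)$ has $\mathcal G(\mu_k)\le3\varepsilon+2K^2\varepsilon_c$. The same bound then holds for the gain of every variation of its trajectory.*

*Proof.* Using $\hat g$ in place of $g$ in Equation 11 loses at most $K|\hat g-g|$ in the maximum of Equation 6. Similarly, $Y=K\hat h/|\hat h|$ satisfies $h\cdot Y\ge K|h|-2K|\hat h-h|$. Since $H\le K$, Lemma 1 gives

$$G_{\mu_k}(u_k,v_k)\ge\mathcal G(\mu_k)-\varepsilon-2K^2\varepsilon_c .$$

Choose $\lambda\le1/(2\Lambda_\varepsilon)$ of the stated form so that the remainder in Equation 4 is at most $\lambda\varepsilon$. Then

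$$J(\mu_{k+1})-J(\mu_k)\ge\lambda\big(\mathcal G(\mu_k)-2\varepsilon-2K^2\varepsilon_c\big).\tag{14}$$

All performances lie in $[-C,C]$ (Appendix A). Summing Equation 14 over $C/(\lambda\varepsilon)$ steps proves the bound on the slope in part 2, and Theorem 2 transfers it to variations. Under conditions B, Equations 9 and 14 give

$$J^*-J(\mu_k)\le C(1-\lambda)^k+2\varepsilon+2K^2\varepsilon_c ,$$

which proves part 1. $\square$

The policies are deterministic throughout, and the critic need only be accurate on average where the current policy goes.

There is also a version that uses nothing but observed returns. At each iteration, apply every deformation in $\mathcal F$ with a step $\lambda$ chosen as above. Estimate each performance to accuracy $\lambda\varepsilon$ from rollouts, and keep the best. Whenever the estimates have this accuracy, Equations 4 and 10 show that the gap $e_k=J^*-J(\mu_k)$ satisfies $e_{k+1}\le(1-\lambda)e_k+4\lambda\varepsilon$. The gap is therefore at most $5\varepsilon$ after $C\varepsilon^{-1}\log^2(1/\varepsilon)$ iterations.

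### 4.2. Off-Policy Transport Actor-Critic

We now replace conditions A and B by the following.

**Conditions C.** The feasible pairs $z=(s,a)$ form a compact convex set $\mathcal Z$, whose projection is the state space. The next state is $s'=f(z,\xi)$, where each $f(\cdot,\xi)$ is an affine map from $\mathcal Z$ into the state space. The noise is i.i.d. with an arbitrary law. The reward is continuous, and $r(z)+\kappa|z|^2/2$ is concave for some $\kappa\ge0$.

These conditions allow deterministic dynamics, discrete or multiplicative noise, and state constraints. Starting from any policy $\mu_0$ and any bounded critic $Q_0$, consider the updates

$$\mu_{k+1}(s)\in\arg\max_{a:(s,a)\in\mathcal Z}\Big[Q_k(s,a)-\frac1{2\eta}\operatorname{dist}\big((s,a),\operatorname{graph}\mu_k\big)^2\Big],\tag{15}$$

$$Q_{k+1}(s,a)=r(s,a)+\gamma\,\mathbb E\,Q_k\big(s',\mu_{k+1}(s')\big).\tag{16}$$

Equation 16 is a synchronous form of the Q-learning critic of Silver et al. (2014). If the distance in Equation 15 were $|a-\mu_k(s)|$, the actor would take an implicit step along $\nabla_aQ_k$. The only change is to measure distance to the whole graph.

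For a smooth policy and the Euclidean metric, the squared distance from $(s,\mu(s)+\delta)$ to the graph is $\delta^\top(I+D\mu\,D\mu^\top)^{-1}\delta$ to leading order at interior points. A small step is then approximately $\eta(I+D\mu\,D\mu^\top)\nabla_aQ$, a preconditioned deterministic policy gradient.

**Theorem 5.** *Assume conditions C, with $|r|\le(1-\gamma)M$ and $|Q_0|\le M$. Let the distance in Equation 15 come from any metric that is at most $L$ times the Euclidean metric. Suppose that the iterates are measurable, and that the maximum in Equation 15 and the equality in Equation 16 hold to within $\varepsilon_c$ at every point. For any $\lambda\in(0,1)$, set*

$$q=\max(\gamma,1-\lambda),\qquad\omega=\frac\lambda2\max\Big(0,\frac{L^2\lambda}{\eta}-\kappa(1-\lambda)\Big)(\operatorname{diam}\mathcal Z)^2 .$$

*Then, for all $k\ge1$,*

$$\|V^*-V^{\mu_{k+1}}\|_\infty\le2MH(k+2)\,q^{k-1}+\frac{H^2(4\varepsilon_c+\omega)}{\lambda}.\tag{17}$$

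*Proof.* For $k\ge1$, let $U_k(s)=Q_{k-1}(s,\mu_k(s))$. For two states $s,s^*$, write $s^\lambda=(1-\lambda)s+\lambda s^*$, and define

$$d_k=\sup_{s,s^*}\big[(1-\lambda)U_k(s)+\lambda V^*(s^*)-U_{k+1}(s^\lambda)\big].$$

Then $d_1\le2M+\varepsilon_c$. For $k\ge2$, put $z=(s,\mu_k(s))$, take any feasible $z^*=(s^*,a^*)$, and let $z^\lambda=(1-\lambda)z+\lambda z^*$. This pair is feasible, has state $s^\lambda$, and lies within $L\lambda|z-z^*|$ of the graph of $\mu_k$. The penalty in Equation 15 is non-negative, so

$$U_{k+1}(s^\lambda)\ge Q_k(z^\lambda)-\frac{L^2\lambda^2}{2\eta}|z-z^*|^2-\varepsilon_c .$$

Because $f(\cdot,\xi)$ is affine,

$$U_k(f(z^\lambda,\xi))\ge(1-\lambda)U_{k-1}(f(z,\xi))+\lambda V^*(f(z^*,\xi))-d_{k-1}.$$

Combining this with the concavity assumption on $r$, and with Equation 16 for $Q_k$ and $Q_{k-1}$, gives

$$Q_k(z^\lambda)\ge(1-\lambda)Q_{k-1}(z)+\lambda Q^*(z^*)+\frac{\kappa\lambda(1-\lambda)}2|z-z^*|^2-\gamma d_{k-1}-2\varepsilon_c .$$

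Now $Q_{k-1}(z)=U_k(s)$. Taking the supremum over $a^*$ yields $d_k\le\gamma d_{k-1}+3\varepsilon_c+\omega$, and hence $d_k\le2M\gamma^{k-1}+H(3\varepsilon_c+\omega)$.

Let $e_k=\sup(V^*-U_k)$, so that $e_1\le2M$. Choosing $s^*=s$ gives $e_{k+1}\le(1-\lambda)e_k+d_k$. Therefore

$$e_{k+1}\le2M(k+1)q^{k-1}+H(3\varepsilon_c+\omega)/\lambda .$$

Equation 16 also gives $Q_k\le Q^*+2M\gamma^k+H\varepsilon_c$ by induction. Thus

$$V^*(s)-Q^*(s,\mu_{k+1}(s))\le e_{k+1}+2M\gamma^k+H\varepsilon_c .$$

The discounted sum of the left side along a trajectory of $\mu_{k+1}$ has expectation $V^*-V^{\mu_{k+1}}$. This proves Equation 17. $\square$

If $\kappa>0$, the choice $\lambda=\kappa\eta/(L^2+\kappa\eta)$ makes $\omega=0$. Exact updates then converge linearly, from every state and for every step-size $\eta$. If $\kappa=0$, the choice $\lambda=2(\log k)/k$ gives the rate $O((\log k)/k)$.

The freedom in the metric means that the convexity may be hidden. Suppose that the agent works in coordinates $\Psi(s,a)=(\Psi_1(s),\Psi_2(s,a))$, where $\Psi_1$ and $\Psi$ are injective and $\Psi$ is $L$-Lipschitz. It may then face nonlinear dynamics and a non-concave reward. Theorem 5 still applies to updates computed with the Euclidean distance in the agent's own coordinates, and the agent need not know $\Psi$.

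## 5. Example

The state component cannot be omitted, even in a very simple problem. Take

$$\mathcal A=[-1,1],\qquad r(s,a)=a,\qquad s'=a+\xi,\qquad\xi\sim\mathcal N(0,\sigma^2),$$

with $x_0=0$ and $\sigma\le\gamma/2$. Conditions A and B hold. The optimal action is always $1$, so $J^*=H$.

Let $\mu(s)=1$ for $s<-1$, and $\mu(s)=-1$ otherwise. At each time-step this policy chooses $-1$ with probability at least one half, so $J(\mu)\le0$. Its value function equals a constant $V_0$ for $s\ge-1$, and $V_0+\Delta$ for $s<-1$. With $\Phi$ the standard normal distribution function,

$$Q(s,a)=a+\gamma V_0+\gamma\Delta\,\Phi\Big(-\frac{1+a}\sigma\Big),\qquad\Delta=\frac2{1+\gamma\big(\frac12-\Phi(-2/\sigma)\big)}\in\Big[\frac43,2\Big].$$

It follows that

$$\partial_aQ(s,-1)\le1-\frac8{3\sqrt{2\pi}}<0,\qquad\partial_aQ(s,1)\ge1-\frac2\sigma\,\Phi'\Big(\frac2\sigma\Big)>0 .$$

At every state, the action-value gradient points strictly out of the action set. Projected gradient steps on the actions never leave this policy, even with an exact critic and any distribution of training states.

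The transport gradient is $G_\mu(\mu,v)=\Delta\,\rho(-1)\,v(-1)$, so moving the threshold to the right improves the policy. By Theorem 4, the on-policy algorithm with an exact critic becomes near-optimal after a number of steps polynomial in $H$, $1/\sigma$ and $1/\varepsilon$. The same bound holds from the constant policy $-1$, for which the ratio $\rho^{\mu^*}/\rho^\mu$ is unbounded.

## 6. Discussion and Related Work

Fazel et al. (2018) proved global convergence for linear policies in the quadratic regulator, and Han et al. (2023) treated small nonlinear perturbations of that problem. Bhandari and Russo (2019) gave general sufficient conditions: the policy class is closed under policy improvement, and the one-step objective has no suboptimal stationary points. Section 5 shows that the second condition fails for unrestricted policies in convex problems. Chen and Agazzi (2021) had already exhibited a spurious local optimum for a class of nonlinear policies in the quadratic regulator. They avoid it there by gradually increasing the discount factor.

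In continuous time, Reisinger et al. (2022) analyse a nonparametric method that uses the adjoint equation of a known model. They prove linear convergence to a stationary point under conditions such as a short horizon, heavy discounting or strong regularisation. They also observe that the ordinary feedback gradient loses regularity from one iterate to the next. Theorem 1 avoids this difficulty because it needs no regularity of the policy. Zhou and Lu (2023) obtain global convergence of a gradient flow in continuous time when the Hamiltonian is strongly concave in the action. That property plays the role of concavity of $Q^\mu$, which we do not have.

The closest precursor of Theorem 2 is due to Kim et al. (2024). For deterministic finite-horizon problems, they show that a continuously differentiable policy with interior, stationary actions generates a stationary action sequence. Theorem 2 is quantitative and stochastic, and it is uniform over all measurable policies. To our knowledge, Theorem 4 is the first polynomial iteration bound for a policy gradient method over unrestricted deterministic policies in this class of convex problems, without a mismatch coefficient.

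Several ingredients come from other subjects:

- Varying the argument of a function is the classical inner variation (Giaquinta and Hildebrandt, 1996). Moving a parameter from a discontinuous function into a density is the push-out method of Rubinstein (1992).
- The operator $\operatorname{div}(\rho v)/\rho$ underlies Stein variational gradient descent (Liu and Wang, 2016).
- Interpolating coupled trajectories is a form of displacement interpolation (McCann, 1997). Replacing a random velocity by its conditional mean is familiar from Gyöngy (1986) and from flow matching (Lipman et al., 2023).
- Equations 11–13 follow the pattern of Frank and Wolfe (1956) and of conservative policy iteration (Kakade and Langford, 2002). Nitanda and Suzuki (2018) grow residual networks by functional gradient steps.
- The two-point quantity in Theorem 5 resembles the concavity function of Korevaar (1983).

Our guarantees count iterations, and do not give polynomial sample or time complexity. The set $\mathcal F$ is not shown to have polynomial size. Equation 12 is a regression in $d$ dimensions, which we assume is solved exactly, and Equation 15 may be expensive for a very irregular policy. Some nonparametric cost is to be expected. With $F=0$ and $r=-(a-b(s))^2-c|s|^2$ for large $c$, any function $b:\mathbb R^d\to[-1,1]$ with two bounded continuous derivatives is the optimal policy of a convex problem.

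## 7. Conclusion

The gradient of a deterministic policy has a state component as well as an action component. Together they capture every bounded first-order improvement of the trajectory, with bounds that do not depend on the regularity of the policy. In convex control problems this is enough for local steps to replace the maximisation over actions, and to reach the global optimum from any initial policy.

## Appendix A. Basic Estimates

Condition A.3 gives $|\nabla W(\xi)|\le K(1+|\xi|)$ and $W(\xi)\le C(1+|\xi|^2)$. It also gives

$$\mathbb E\,e^{|\xi|^2/(2K)}\le e^{Kd}(2\pi K)^{d/2}.$$

By Jensen's inequality $\mathbb E\,e^{|\xi|^2/C}\le e$, so $\|\xi\|_{L^p}\le C\sqrt p$ for $p\ge1$. Condition A.2 and Minkowski's inequality then show that, under any control and for all $t$,

$$\|s_t\|_{L^p}\le C\sqrt p,\qquad\mathbb P[|s_t|\ge R]\le e^{1-R^2/C}.\tag{18}$$

From a given start state $s$, the first bound becomes $C(\sqrt p+|s|)$.

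By A.1, $|r|\le C(1+|s|^2)$ and $|\nabla r|\le C(1+|s|)$. Hence $|J|\le C$ and $|V(s)|\le C(1+|s|^2)$ for every policy. Put $\bar V(x)=\int V(s)\varphi(s-x)\,\mathrm ds$. Differentiating the kernel shows that $\bar V$ is $C^1$, with

$$\nabla\bar V(x)=\int V(s)\nabla W(s-x)\varphi(s-x)\,\mathrm ds,\qquad Q=r+\gamma\,\bar V\circ F.\tag{19}$$

Condition A.2 implies $|F(s,a)|\le K(1+|s|)$, so

$$|\nabla Q(s,a)|\le C(1+|s|^2).\tag{20}$$

Finite-horizon dynamic programming (Bertsekas and Shreve, 1978) gives continuous optimal values. They converge locally uniformly, since the tail after time $T$ is at most $C\gamma^T(1+|s|^2)$. Thus $V^*=\max_aQ^*$, a measurable maximiser $\mu^*$ is an optimal policy, and Equations 19 and 20 also hold for $Q^*$. These bounds make all the series below absolutely convergent.

## Appendix B. Proof of Theorem 1

**Change of variables.** Put $z(y)=(y,\mu(y))$ and $w(y)=(v(y),u(y)-\mu(y))$, so that $|w|\le2K\Lambda$. Run $\mu_\lambda$, and define $y_t$ by $s_t=y_t+\lambda v(y_t)$. By Equation 3,

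$$(s_t,a_t)=z(y_t)+\lambda w(y_t).$$

The density of $(y_0,\dots,y_t)$ is $e^{\mathcal L_t}$, where $\mathcal L_t=\sum_{j\le t}\ell_j$ and

$$\ell_j=-W(\xi_j^\lambda)+\log\det\big(I+\lambda Dv(y_j)\big),$$

$$\xi_j^\lambda=y_j+\lambda v(y_j)-F\big(z(y_{j-1})+\lambda w(y_{j-1})\big).$$

For $j=0$, the term involving $F$ is replaced by $x_0$. The policy is now evaluated only at the integration variables $y_j$, which do not depend on $\lambda$.

Let primes denote derivatives in $\lambda$ at fixed $y$. We have $|(\xi_j^\lambda)'|\le C\Lambda$, $|(\xi_j^\lambda)''|\le C\Lambda^2$ and $\|(I+\lambda Dv)^{-1}\|\le2$. Hence

$$|\ell_j'|\le C\Lambda(1+|\xi_j^\lambda|),\qquad|\ell_j''|\le C\Lambda^2(1+|\xi_j^\lambda|).$$

The reward $r_t=r(z(y_t)+\lambda w(y_t))$ satisfies $|r_t'|\le C\Lambda(1+|s_t|)$ and $|r_t''|\le C\Lambda^2$.

**Second derivative.** Let $R_t(\lambda)=\int r_t\,e^{\mathcal L_t}\,\mathrm dy$ be the expected reward at time $t$. We may differentiate twice under this integral. Indeed, the triangular substitution $y\mapsto(\xi_j^0)_{j\le t}$ preserves Lebesgue measure, and $|\xi_j^\lambda-\xi_j^0|\le C$. By A.2 and A.3, for fixed $t$ the integrand and its first two derivatives are dominated by a polynomial in the $|\xi_j^0|$ times $\prod_je^{-|\xi_j^0|^2/(2K)}$. Therefore

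$$R_t''=\mathbb E\big[r_t''+2r_t'\mathcal L_t'+r_t\big((\mathcal L_t')^2+\mathcal L_t''\big)\big].$$

This expectation is under $\mu_\lambda$, where the $\xi_j^\lambda$ are the true noise variables. Equation 18 and Hölder's inequality give $|R_t''|\le C\Lambda^2(t+1)^2$. Since $\sum_t\gamma^t(t+1)^2\le2H^3$, Taylor's theorem proves Equation 4 with linear coefficient $\sum_t\gamma^tR_t'(0)$.

**First derivative.** At $\lambda=0$, exchange the sums over $t$ and $j$ and use the Markov property:

$$\sum_t\gamma^tR_t'(0)=\mathbb E\sum_t\gamma^t\big[\nabla r(s_t,a_t)\cdot w(s_t)+V(s_t)\,\ell_t'\big].$$

Here

$$\ell_t'=\operatorname{div}v(s_t)-\nabla W(\xi_t)\cdot v(s_t)+\nabla W(\xi_t)\cdot DF(s_{t-1},a_{t-1})\,w(s_{t-1}),$$

and the last term is absent for $t=0$. By Equation 19, the conditional mean of $V(s_t)\nabla W(\xi_t)$ given the past is $\nabla\bar V(x_t)$. The last term at time $t+1$ thus combines with $\nabla r\cdot w$ at time $t$ to give $\nabla Q\cdot w$. The linear coefficient is

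$$H\,\mathbb E\Big[g\cdot(u-\mu)+\nabla_sQ\cdot v+V\big(\operatorname{div}v-\nabla W(\xi)\cdot v\big)\Big].\tag{21}$$

Finally, $\nabla\rho(s)=-\rho(s)\,\mathbb E[\nabla W(\xi)\mid s]$, so this equals Equation 5. $\square$

## Appendix C. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* We first bound the noise conditionally on the state. For a point $y$, let $P(y)=\mathbb E\varphi(y-x)=\rho(y)/H$. Conditioning on $s=y$ reweights the law of $(x,Y)$ by $\varphi(y-x)/P(y)$. The event $\tau=0$ shows that $P(y)\ge\varphi(y-x_0)/H$. Hence

$$\mathbb E\big[e^{W(\xi)}\mid s=y\big]=\frac1{P(y)}\le He^{W(y-x_0)}.$$

Jensen's inequality gives $\mathbb E[W(\xi)\mid s=y]\le W(y-x_0)+\log H$. By A.3,

$$\mathbb E\big[|\xi|^2\mid s=y\big]\le C(1+|y|^2).\tag{22}$$

The state density enters here only through its logarithm, which is why the constants remain polynomial.

Write $\tilde v(y)=\mathbb E[Y\mid s=y]=N(y)/P(y)$, where $N(y)=\mathbb E[Y\varphi(y-x)]$. The kernel and its first two derivatives are bounded and continuous, so $N$ and $P$ are $C^2$. For $j=1,2$ we have $\|D^j\varphi(\xi)\|\le C(1+|\xi|)^j\varphi(\xi)$. Equation 22 then bounds both $\|D^jN\|/P$ and $\|D^jP\|/P$ by $C(1+|y|)^j$. By the quotient rule,

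$$|\tilde v|\le K,\qquad\|D^j\tilde v(y)\|\le C(1+|y|)^j .$$

For $R\ge1$, choose a radial cut-off $0\le\chi\le1$ that equals $1$ for $|y|\le R$ and $0$ for $|y|\ge R+1$, with its first two derivatives bounded by an absolute constant. Then $v=\chi\tilde v$ satisfies the stated bounds with $\Lambda_\varepsilon=CR$.

Since $\rho\tilde v=HN$,

$$\operatorname{div}(\rho\tilde v)(y)=-\rho(y)\,\mathbb E[\nabla W(\xi)\cdot Y\mid s=y].$$

Substituting into Equation 5 gives

$$G_\mu(u,v)=H\,\mathbb E\Big[g\cdot(u-\mu)+\chi\big(\nabla_sQ-V\nabla W(\xi)\big)\cdot Y+V\,\nabla\chi\cdot Y\Big].$$

If $\chi$ is replaced by $1$, independence of $\xi$ and $(x,Y)$ turns the right side into the expectation in Equation 7. By Equations 18 and 20, the cost of this replacement is at most

$$C\,\mathbb E\big[(1+|s|^2)(1+|\xi|)\,\mathbf 1_{|s|\ge R}\big]\le C\,\mathbb P[|s|\ge R]^{1/2}.\tag{23}$$

This is at most $\varepsilon$ for $R=C\sqrt{\log(1/\varepsilon)}$. $\square$

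*Proof of Theorem 2.* Equations 2 and 19 give

$$\nabla r\cdot(\delta s_t,\delta a_t)=\nabla Q\cdot(\delta s_t,\delta a_t)-\gamma\,\nabla\bar V(x_{t+1})\cdot\delta s_{t+1}.$$

Multiply by $\gamma^t$, sum, and use $\delta s_0=0$:

$$\Gamma=\mathbb E\sum_t\gamma^t\Big[g(s_t)\cdot\delta a_t+\big(\nabla_sQ(s_t,a_t)-\nabla\bar V(x_t)\big)\cdot\delta s_t\Big].$$

Both $x_t$ and $\delta s_t$ are determined by $\xi_0,\dots,\xi_{t-1}$. Averaging over $\xi_t$ therefore replaces the coefficient of $\delta s_t$ by $h(x_t)$. This proves the identity in Equation 8. The inequality follows from $a+\delta a\in\mathcal A$ and $|\delta s|\le K$.

The conditional mean $u$ takes values in $\mathcal A$ by convexity, and $\mathbb E[g\cdot\delta a]=\mathbb E[g\cdot(u-\mu)]$. Lemma 1 with $Y=\delta s$ completes the proof. $\square$

## Appendix D. Proof of Theorem 3

**Comparison with another policy.** Run any policy $\tilde\mu$ on the same noise as $\mu$, and let $\delta a_t=\tilde a_t-a_t$ be the difference of their actions. By B.2, this defines a variation.

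For fixed noise, the return of the actions $a_t+\lambda\,\delta a_t$ is concave in $\lambda\in[0,1]$. By B.2, the states have $\lambda$-derivatives bounded by $K$ on this whole segment, so the return may be differentiated term by term. A concave function lies below its tangent at zero. Taking expectations gives

$$J(\tilde\mu)-J(\mu)\le\Gamma .\tag{24}$$

With $\tilde\mu=\mu^*$, Theorem 2 now gives Equation 9.

**A Lipschitz near-optimal policy.** The function $Q^*(s,\cdot)$ is concave. This follows from B.1, because convex combinations of controls adapted to the noise are again such controls. For $0<\nu\le1$ and a standard Gaussian vector $\zeta$, set

$$\tilde\mu(s)=\mathbb E_\zeta\,\mu^*(s+\nu\zeta).$$

This policy is $K/\nu$-Lipschitz. For any states $s$ and $y$, we have $Q^*(y,\mu^*(y))\ge Q^*(y,\mu^*(s))$. Two applications of Equation 20 then give

$$Q^*(s,\mu^*(y))\ge V^*(s)-C(1+|s|^2+|y|^2)\,|s-y| .$$

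By Jensen's inequality, $Q^*(s,\tilde\mu(s))\ge V^*(s)-C\nu(1+|s|^2)$. Summing along a trajectory of $\tilde\mu$ yields $J^*-J(\tilde\mu)\le C\nu$. Choose $\nu=\varepsilon/C$, so that this gap is at most $\varepsilon$.

Let $(u,v)$ be the deformation that Theorem 2 associates with this $\tilde\mu$. By Equation 24,

$$J^*-J(\mu)\le G_\mu(u,v)+2\varepsilon .$$

**Regularity of $u$.** Let $\tilde x$ be the afterstate of $\tilde\mu$ at time $\tau$. Its state at that time is $s+\tilde x-x$, and $(x,\tilde x)$ is independent of $\xi$. Therefore

$$u(y)=\frac{\mathbb E\big[\tilde\mu(y+\tilde x-x)\,\varphi(y-x)\big]}{P(y)} .$$

Subtract a fixed action from $\tilde\mu$, so that its values are bounded by $K$. The quotient rule and Equation 22 show that $u$ is Lipschitz on the ball $\{|y|\le R\}$, with constant at most $K/\nu+CR\le C/\varepsilon$.

Let $\Pi$ be the projection onto this ball. Replacing $u$ by $u\circ\Pi$ changes $G_\mu$ by at most a quantity of the form in Equation 23. We may take the constant in $R$ large enough that this change is also at most $\varepsilon$.

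**Compactness.** Let $\mathcal D$ consist of all pairs $(u\circ\Pi,v)$ such that $u$ is a $C/\varepsilon$-Lipschitz map from the ball into $\mathcal A$, and $v$ is a $C^2$ field with the support and bounds of Lemma 1. This class depends only on $\mathcal A,d,K$ and $\varepsilon$. We have shown that

$$J^*-J(\mu)\le\sup_{\mathcal D}G_\mu+3\varepsilon .$$

By the Arzelà–Ascoli theorem, $\mathcal D$ is totally bounded in the metric

$$\|u_1-u_2\|_\infty+\|v_1-v_2\|_\infty+\|Dv_1-Dv_2\|_\infty .$$

By Equation 21 and Appendix A, $G_\mu$ is $C$-Lipschitz in this metric, uniformly over problems and policies. Take $\mathcal F$ to be a finite $\varepsilon/C$-net of $\mathcal D$. Equation 10 follows with $4\varepsilon$ in place of $\varepsilon$, and rescaling $\varepsilon$ completes the proof. $\square$
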